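\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}

\title{On the Limits of Split Awareness for Graph-Informed Partition Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya, Sang and Mallick compare graph partitions by applying a set-partition metric to marked edge partitions. They show, for particular pairs of refinements in stochastic block models, that the more disruptive refinement is farther away. We determine how far this ordering can be extended. Of any two splits of the vertex set with matching volumes, we ask that the one cutting more edges be asymptotically farther from the one-block partition. We allow every permutation-invariant metric for which a one-edge change has vanishing cost. In a dense block model with a positive semidefinite probability matrix, some such metric succeeds if and only if every set holding more than $3/8$ and at most $1/2$ of the volume has limiting conductance at least $1/3$. One explicit metric succeeds in all these cases. For two equal communities with edge probabilities $p>q$ the condition is $p\le2q$, and for three it is $p\le4q$, so the obstruction is strong community structure. For refinements into three blocks, the ordering is impossible in every dense model of rank at least two. Using $w$ markers instead of one repairs variation of information in positive semidefinite models of rank at least two exactly when $w$ is asymptotically at least half the number of edges.
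\end{abstract}

\noindent\textbf{Keywords:} conductance; graph partition; impossibility theorem; split awareness; stochastic block model; variation of information

\section{Introduction}
Distances between clusterings are used to score community detection methods against a reference \citep{poulin} and serve as loss functions for Bayesian point estimation \citep{wade}. When the objects being clustered form a network, one would like the distance to grow with the connectivity that a clustering destroys.

Variation of information \citep{meila07} and the van Dongen metric \citep{dongen} are defined on set partitions and make no use of a graph. \citet{meila05} proved an impossibility theorem for natural axioms in that setting, and \citet{gosgens} examined monotonicity and related properties for many indices. For networks, \citet{poulin} compared the sets of edges that two partitions cut, and \citet{dewolfe} compared induced edge clusterings. The closest work to ours is that of \citet{bsm}. They collect all cut edges in one class, tag it with a marker, and apply a set-partition metric to the resulting edge partitions. Their metric and local refinement theorems cover every permutation-invariant choice of that metric. Their split awareness theorems are narrower: they give sufficient conditions under which three distances correctly order one prescribed pair of refinements in each of two stochastic block models (SBM). This leaves open whether their metrics, or better ones, can order all comparable pairs.

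We answer this question for refinements of the one-block partition in dense SBMs, over all permutation-invariant metrics that charge a vanishing amount for a one-edge change. The obstruction is a cycle of three comparisons, like Condorcet's voting cycle, which no such metric can get right simultaneously. For positive semidefinite models we show that it occurs exactly when a conductance is below $1/3$, and we give one metric that orders all volume-matched splits otherwise. For general models we obtain a dichotomy up to a boundary case. We then show that the positive result does not extend to three-block refinements, and we find the number of markers needed to repair variation of information in positive semidefinite models.

Since we assume no further continuity of the metric, the lower bounds need partitions with exactly prescribed edge counts. \citet{calkin} and \citet{kwan} found single induced subgraphs with a prescribed number of edges, in random graphs and Ramsey graphs respectively. We need to prescribe the counts in all blocks at once, and we do so by vertex switching, a device also used in the latter paper.

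\section{Marked edge partitions and uniform split awareness}\label{sec:setup}
We first recall the construction of \citet{bsm}. Let $G=(V,E)$ have $N$ vertices and $m$ edges, and let $E(S)$ be the set of edges inside $S\subseteq V$. A partition $P$ of $V$ is \emph{contiguous} if every block induces a connected subgraph. Write $E_0(P)$ for its set of cut edges. Put $E^\star=E\cup\{\star\}$, and let $\varphi(P)$ be the partition of $E^\star$ into $E_0(P)\cup\{\star\}$ and the non-empty sets $E(S)$, $S\in P$. Any metric $\phi$ on partitions of $E^\star$ gives a metric
\[
d_G(P,Q;\phi)=\phi\{\varphi(P),\varphi(Q)\}
\]
on contiguous partitions. With $\ell(t)=t\log t$ and $\ell(0)=0$, the two main examples are
\begin{align*}
\phi_{\rm VI}(R,S)&=|E^\star|^{-1}\Bigl\{\sum_i\ell(|R_i|)+\sum_j\ell(|S_j|)-2\sum_{i,j}\ell(|R_i\cap S_j|)\Bigr\},\\
\phi_{\rm VD}(R,S)&=2-|E^\star|^{-1}\Bigl\{\sum_i\max_j|R_i\cap S_j|+\sum_j\max_i|R_i\cap S_j|\Bigr\}.
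\end{align*}
The graph-informed Mirkin distance $|E_0(P)\triangle E_0(Q)|$ comes from a separate, cut-based construction.

Throughout, $G$ follows a dense SBM. The communities $g_1,\ldots,g_K$ have deterministic sizes $n_i$ with $n_i/N\to\lambda_i>0$. Edges are independent, with fixed probabilities $p_{il}=p_{li}\in(0,1)$. The \emph{rank} of the model is the rank of $(p_{il})$, and we call the model \emph{assortative} if this matrix is positive semidefinite. All limits are as $N\to\infty$.

Let $A=\{V\}$. A \emph{split} is a contiguous partition $B$ with two blocks. Its \emph{profile} $(a,b,c)$ lists the fractions of edges inside the two blocks, with $a\ge b$, and the fraction $c=c(B)$ that is cut. The \emph{volume} $s(B)=b+c/2$ is the share of the total degree held by the lighter block.

\begin{definition}[Uniform split awareness]\label{def:aware}
A sequence of distances $d$ is uniformly split aware if, almost surely, all sequences of splits $B,B'$ with
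\[
s(B')-s(B)\to0,\qquad \liminf\{c(B')-c(B)\}>0
\]
satisfy $\liminf\{d(A,B')-d(A,B)\}>0$.
\end{definition}

Matching volumes leaves no doubt about which split is more disruptive: $B'$ cuts more edges and retains fewer on both sides. When all communities have the same expected degree, matching volumes is asymptotically the same as matching block sizes.

\begin{proposition}[The existing distances]\label{prop:existing}
The graph-informed Mirkin distance divided by $m$ is uniformly split aware in every model. If the rank is at least two, neither $d_G(\cdot,\cdot;\phi_{\rm VI})$ nor $d_G(\cdot,\cdot;\phi_{\rm VD})$ is.
\end{proposition}

We therefore let the metric vary.

\begin{definition}[Admissible metrics]
A sequence of metrics $\phi$, possibly depending on $G$, is admissible if each is invariant under permutations of $E^\star$ and, almost surely,
\[
\tau(\phi):=\phi\bigl(\{E^\star\},\{E,E^\star\setminus E\}\bigr)\to0.
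\]
Uniform split awareness is \emph{attainable} in a model if $d_G(\cdot,\cdot;\phi)$ has this property for some admissible sequence.
\end{definition}

By invariance, $\tau(\phi)$ is the cost of merging two adjacent vertices in the all-singleton partition, which changes the status of one edge. It equals $1/(m+1)$ for $\phi_{\rm VD}$ and is $O(m^{-1}\log m)$ for $\phi_{\rm VI}$.

\begin{remark}
Some such condition is needed to exclude essentially discrete metrics. Suppose exactly one of $R,S$ has block sizes $(m,1)$, and let $h(R,S)$ be the relative size of the block of the other partition that contains the singleton. Put $h=0$ for all other pairs. Then $\phi(R,S)=1+h(R,S)$ for $R\ne S$ defines an invariant metric, because its non-zero values lie in $[1,2]$. It orders splits by their cuts, but it charges at least half its diameter for any change at all.
\end{remark}

\noindent\textit{Example.}
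For a Lipschitz function $\psi$ on $[0,1]^3$, let $\psi(R)$ be its value at the relative sizes $x\ge y\ge z$ of the three largest blocks of $R$, padded with zeros if necessary. Then
\begin{equation}\label{eq:phipsi}
\phi_\psi(R,S)=|\psi(R)-\psi(S)|+\tfrac14\phi_{\rm VD}(R,S)
\end{equation}
is an admissible metric. Reassigning one element of $E^\star$ costs $O(1/m)$.

\section{Limits of split awareness}\label{sec:limits}
We first identify the obstruction in a general model and make it explicit for assortative models. We then consider finer refinements and heavier markers.

\subsection{General block models}
Let $M_{il}$ be proportional to $\lambda_i\lambda_lp_{il}$, with entries summing to one, and write $\ip fh=f^\top Mh$. A vector $f\in[0,1]^K$ represents a set containing a fraction $f_i$ of each $g_i$. Its profile and volume are
\[
(a,b,c)(f)=\bigl(\ip{\one-f}{\one-f},\ \ip ff,\ 2\ip f{\one-f}\bigr),\qquad s(f)=\ip f\one .
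\]
Let $\cF$ be the set of these profiles. It is compact and symmetric in its first two coordinates. Call a triple $x\ge y\ge z$ \emph{ambiguous} if both $(x,y,z)$ and $(y,z,x)$ lie in $\cF$, so that the cut can be either the smallest or the largest of the three classes. Let $\cA$ be the set of ambiguous triples. Interiors are taken in the plane $x+y+z=1$.

\begin{theorem}[General dichotomy]\label{thm:general}
(i) Suppose $\cA$ has non-empty interior. There is $\varepsilon>0$ such that, almost surely for all large $N$, there are splits $B_j,B_j'$ $(j=1,2,3)$ with $s(B'_j)-s(B_j)\to0$ and $c(B'_j)-c(B_j)\to2\varepsilon$, for which every permutation-invariant metric $\phi$ satisfies
\begin{equation}\label{eq:cycle}
\Bigl|\sum_{j=1}^3\bigl\{d_G(A,B'_j;\phi)-d_G(A,B_j;\phi)\bigr\}\Bigr|\le6\tau(\phi).
\end{equation}
Hence uniform split awareness is not attainable.

\noindent(ii) If $\cA$ is empty, uniform split awareness is attained by a metric of the form \eqref{eq:phipsi}.

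\noindent(iii) Let $\nu=M\one$ and $M_\theta=(1-\theta)\nu\nu^\top+\theta M$ for $0<\theta\le1$. There is $\theta_c\in[0,1]$ such that a model with matrix $M_\theta$ falls under (ii) if $\theta<\theta_c$ and under (i) if $\theta>\theta_c$.
\end{theorem}

The reason for (i) is that one marker is too light. Up to an error $\tau(\phi)$, the distance from $A$ depends on the three class sizes and not on which class is the cut. Enlarging the cut at fixed volume moves mass equally from two classes into the third. If each class can play the role of the cut in turn, three such moves return to the starting point, so they cannot all increase the distance. Part (ii) shows that there is no other obstruction. By (iii), the theorem leaves at most one signal strength $\theta$ undecided.

\subsection{Assortative block models}
For assortative models we can also decide the boundary case. The conductance of a set is its cut divided by its total degree, which in the limit is $c(f)/\{2s(f)\}$. Define
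\[
\Phi=\inf\Bigl\{\frac{c(f)}{2s(f)}:\ f\in[0,1]^K,\ \frac38<s(f)\le\frac12\Bigr\},\qquad
\psi_*(x,y,z)=3\min\Bigl(1-x,\frac12\Bigr)-z .
\]

\begin{theorem}[Sharp conductance threshold]\label{thm:assort}
In an assortative model, uniform split awareness is attainable if and only if $\Phi\ge1/3$. If $\Phi<1/3$, then Theorem~\ref{thm:general}(i) applies. If $\Phi\ge1/3$, then $d_G(\cdot,\cdot;\phi_{\psi_*})$ is uniformly split aware.
\end{theorem}

The metric $\phi_{\psi_*}$ does not depend on the model. It therefore succeeds in every assortative model in which any admissible metric does, even one designed after seeing the graph. The models in which all of them fail are those with a nearly balanced sparse cut, and these are natural targets for clustering.

\begin{corollary}[Equal-sized case]\label{cor:equal}
Let $\lambda_i=1/K$, $p_{ii}=p$, and $p_{il}=q<p$ for $i\ne l$.

\noindent(i) For $K=2$, uniform split awareness is attainable if and only if $p\le2q$. For $K=3$, it is attainable if and only if $p\le4q$.

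\noindent(ii) Let $K=2$, $n_1=n_2$, $p>2q$ and
\[
0<\delta<\min\bigl[1-\{2(p+q)/(3p)\}^{1/2},\ 2/\sqrt3-1\bigr].
\]
Almost surely for all large $N$, there are splits $B,B'$ with $c(B)\to1/3-\delta$ and $c(B')\to1/3+\delta$ such that $B$ and $B'$ have identical block sizes, and so do $\varphi(B)$ and $\varphi(B')$. Their distances from $A$ differ by at most $2\tau(\phi)$ for every permutation-invariant $\phi$.
\end{corollary}

\begin{remark}
When $q/p$ is small, the ratio of the two cuts in (ii) can be taken arbitrarily close to $1+\sqrt3$. Adding a distance that is invariant under vertex permutations does not separate the pair, since the vertex block sizes also agree.
\end{remark}

\subsection{Refinements into three blocks}
The positive results above concern one-step refinements, and they cannot be extended by another step.

\begin{theorem}[Three-block obstruction]\label{thm:three}
Suppose the rank is at least two. Almost surely for all large $N$, there are contiguous three-block partitions $B,B'$ with the following properties. Corresponding blocks have the same limiting volumes, the fractions of cut edges have different limits, and $\varphi(B)$ and $\varphi(B')$ have identical block sizes. Consequently $d_G(A,B';\phi)-d_G(A,B;\phi)\to0$ for every admissible sequence $\phi$.
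\end{theorem}

\subsection{Heavier markers}
Now let $E^\star$ consist of $E$ and $w\ge1$ markers, all placed in the cut class. The marked block still determines $E_0(P)$, and hence $P$, so $d_G$ remains a metric on contiguous partitions. For a refinement that splits one block into two connected parts, let $e_{11}\ge e_{22}$ count the edges inside the parts and let $e_{12}$ count the edges between them.

\begin{theorem}[Required marker mass]\label{thm:marker}
Suppose $w/m\to\omega\in[0,\infty)$.

\noindent(i) If $\omega=0$, then Theorem~\ref{thm:general}(i) remains valid.

\noindent(ii) If the rank is at least two and $\omega<1/2$, then $d_G(\cdot,\cdot;\phi_{\rm VI})$ is not uniformly split aware.

\noindent(iii) If the model is assortative and $\omega\ge1/2$, then $d_G(\cdot,\cdot;\phi_{\rm VI})$ is uniformly split aware. Moreover, the following holds almost surely for every sequence of contiguous partitions $P$. Let $B,B'$ split the same block of $P$, with values of $e_{11}-e_{22}$ that differ by $o(m)$ and with $\liminf\{e_{12}(B')-e_{12}(B)\}/m>0$. Then
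\[
\liminf\{d_G(P,B';\phi_{\rm VI})-d_G(P,B;\phi_{\rm VI})\}>0.
\]
\end{theorem}

Thus $o(m)$ markers do not remove the obstruction for any admissible metric. With $\lceil m/2\rceil$ markers, variation of information orders both inter-community and intra-community splits of a given block in every assortative model, and the constant $1/2$ is best possible.

\section{Numerical illustration}
The values in this section are computed from the limiting formulas. The two baseline simulation settings of \citet{bsm} are assortative, and both have $\Phi<1/3$. The first has three equal communities with $p_{ii}=0.8$, $p_{12}=0.3$, $p_{23}=0.1$ and $p_{13}=0.05$. There $f=(0,0.3,1)$ has volume $0.397$ and conductance $0.289$. The second has two equal communities with $p_{11}=0.8$, $p_{22}=0.4$ and $p_{12}=0.05$. There $f=(0.1,1)$ has volume $0.412$ and conductance $0.219$. So although the pairs studied in that paper are ordered correctly, no admissible metric orders all volume-matched pairs in the same graphs.

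Table~\ref{tab:tie} shows the pair in Corollary~\ref{cor:equal}(ii). The second split cuts more than $2.6$ times as many edges as the first, yet the one-marker distances have equal limits.

\begin{table}[h]
\centering
\caption{Limiting distances from $A$ for $K=2$, $p=0.8$, $q=0.05$ and $\delta=0.15$. In both splits the smaller block holds $42.5\%$ of the vertices.}\label{tab:tie}
\begin{tabular}{lcccc}
\hline
Split & Profile $(a,b,c)$ & van Dongen, $w=1$ & VI, $w=1$ & VI, $w=\lceil m/2\rceil$\\
\hline
$B$ & $(0.483,0.333,0.183)$ & $0.517$ & $1.029$ & $0.951$\\
$B'$ & $(0.333,0.183,0.483)$ & $0.517$ & $1.029$ & $1.140$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
In dense assortative block models, an admissible metric on one-marker edge partitions can order all volume-matched splits of the vertex set exactly when $\Phi\ge1/3$. Below that threshold the construction itself must change, for example by adding markers or by using the cut-based distance. Three questions remain open: the boundary case for non-assortative models, lower bounds for base partitions other than $\{V\}$, and the corresponding thresholds for sparse and spatial graphs.

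\appendix
\section{Auxiliary lemmas}

\subsection{Edge counts}
Let $\ip\cdot\cdot_N$ be defined like $\ip\cdot\cdot$, with $n_i/N$ in place of $\lambda_i$. For $S\subseteq V$ put $f_S=(|S\cap g_i|/n_i)_i$. The variable $|E(S)|-m\ip{f_S}{f_S}_N$ is a linear combination of at most $N^2/2$ independent indicators with coefficients in $[-1,1]$, and its mean is at most $N$ in absolute value. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\bigl\{\bigl||E(S)|-m\ip{f_S}{f_S}_N\bigr|>N+t\bigr\}\le2\exp(-4t^2/N^2).
\end{equation}
Almost surely $m$ is of order $N^2$ and $G$ is eventually connected. Taking $t=N^{3/2}$, summing over all $S$ and applying the Borel--Cantelli lemma, we obtain
\begin{equation}\label{eq:unif}
\max_{S\subseteq V}\bigl||E(S)|/m-\ip{f_S}{f_S}\bigr|\to0\quad\text{almost surely}.
\end{equation}
It follows that the fraction of edges between disjoint sets $S,T$ is $2\ip{f_S}{f_T}+o(1)$, uniformly. In particular, every limit point of profiles of splits lies in $\cF$.

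\begin{lemma}[Exact counts]\label{lem:exact}
Fix $k\ge2$ and $\gamma>0$. Almost surely the following holds for all large $N$. Let $n_{ij}\ge\gamma N$ be integers with $\sum_{j=1}^kn_{ij}=n_i$, and put $f_j=(n_{ij}/n_i)_i$. Let $T_1,\ldots,T_k$ be integers with $|T_j-m\ip{f_j}{f_j}_N|\le N^{5/4}$. Then some contiguous partition $(S_1,\ldots,S_k)$ has $|S_j\cap g_i|=n_{ij}$ and $|E(S_j)|=T_j$ for all $i,j$.
\end{lemma}

\begin{proof}
For each of the polynomially many arrays $(n_{ij})$, fix a deterministic initial partition with these counts. By \eqref{eq:hoeff} with $t=N^{5/4}$, almost surely for large $N$ its edge counts are within $3N^{5/4}$ of all permitted targets. A \emph{swap} exchanges two vertices of $g_1$ in different blocks, and so preserves the array. Let $\mathcal N$ be the family of partitions reachable from the initial ones in at most $N^{4/5}$ swaps. This family is deterministic and has $e^{o(N)}$ members.

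Fix a member of $\mathcal N$, indices $j\ne l$, and an integer $h$ with $|h|\le\sqrt N$. We claim that, with probability $1-e^{-\Omega(N)}$, some swap between $S_j$ and $S_l$ changes $|E(S_j)|$ by $h$ and leaves $|E(S_l)|$ unchanged. All constants depend only on $\gamma$ and the model.

Write $D(u)=(\deg_{S_j}u,\deg_{S_l}u)$, and let $I_{uv}$ indicate the edge $uv$. Swapping $u\in S_j$ with $v\in S_l$ changes the two counts by $D_1(v)-D_1(u)-I_{uv}$ and $D_2(u)-D_2(v)-I_{uv}$. We therefore need
\begin{equation}\label{eq:swap}
D(v)=D(u)+(h+I_{uv},-I_{uv}).
\end{equation}

Fix sets $U\subseteq S_j\cap g_1$ and $W\subseteq S_l\cap g_1$ of size $L=\lfloor\gamma N/2\rfloor$. Call $u\in U\cup W$ \emph{typical} if $\deg_Uu$ and $\deg_Wu$ are both within $8\sqrt N$ of their means. If at least $L/4$ vertices violate the first condition, then for some signs $\sigma_u$,
\[
\sum_{u\in U\cup W}\sigma_u(\deg_Uu-\mathbb E\deg_Uu)\ge2L\sqrt N .
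\]
This sum involves at most $2L^2$ independent indicators with coefficients bounded by $2$. For fixed signs, Hoeffding's inequality bounds the probability by $e^{-N}$, and there are at most $2^N$ choices of signs. The same applies to $\deg_W$. Thus, with probability at least $1-2(2/e)^N$, each of $U$ and $W$ contains at least $L/2$ typical vertices. Condition on such an outcome of the edges inside $U\cup W$.

The coordinates of the vectors $D(u)$, $u\in U\cup W$, are now mutually independent. Each is a constant plus a sum of independent Bernoulli variables, with variance of order $N$. For typical $u$, the conditional mean of $D(u)$ is within $8\sqrt N+1$ of $\bar D=(\sum_ip_{1i}n_{ij},\sum_ip_{1i}n_{il})$ in the maximum norm. We use the local limit theorem: a sum $Y$ of independent Bernoulli variables with variance $\sigma^2$ satisfies
\[
\sup_{r\in\mathbb Z}\bigl|\sigma\Pr(Y=r)-(2\pi)^{-1/2}e^{-(r-\mathbb EY)^2/(2\sigma^2)}\bigr|\le C/\sigma
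\]
for an absolute constant $C$; see \citet{pitman}. It gives $\beta>0$ such that $\Pr\{D(u)=\zeta\}\ge\beta/N$ for every typical $u$ and every integer point $\zeta$ within $3\sqrt N$ of $\bar D$.

At least $2N$ integer points lie within $\sqrt N$ of $\bar D$. Reveal $D(u)$ for the typical $u\in U$ one at a time. Each hits a previously unseen one of these points with conditional probability at least $\beta$. Hence, with probability $1-e^{-\Omega(N)}$, at least $\beta L/4$ such points are hit. Choose one vertex $u$ for each of them.

For a typical $v\in W$, at least half of the chosen vertices share the same value of $I_{uv}$. The right side of \eqref{eq:swap} therefore takes at least $\beta L/8$ distinct values within $3\sqrt N$ of $\bar D$. So the typical $v\in W$ satisfy \eqref{eq:swap} for some chosen $u$ independently, each with probability at least $\beta^2L/(8N)$. This proves the claim.

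With probability $1-e^{-\Omega(N)}$, any two vertices in a block of the fixed partition also have a common neighbour in that block. By a union bound and the Borel--Cantelli lemma, almost surely for large $N$ every member of $\mathcal N$ is contiguous and admits all the swaps in the claim. Starting from the initial partition, correct the $k$ edge counts one after another in steps of size at most $\lfloor\sqrt N\rfloor$. This takes $O(N^{3/4})$ swaps, so the process stays in $\mathcal N$.
\end{proof}

We work on the probability-one event on which \eqref{eq:unif} holds and Lemma~\ref{lem:exact} holds for $k=2,3$ and all rational $\gamma$. Changing $f_j$ by $O(1/N)$ changes $m\ip{f_j}{f_j}_N$ by $O(N)$, so rounding is absorbed by the tolerance in the lemma.

\subsection{Feasible profiles}
For non-negative $(a,b,c)$ with sum one, use the coordinates
\[
s=b+c/2,\qquad \kappa=b-s^2=ab-c^2/4 .
\]
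Then $a=(1-s)^2+\kappa$ and $c=2s(1-s)-2\kappa$. In particular,
\begin{equation}\label{eq:third}
c<b\iff\frac c{2s}<\frac13\iff\kappa>\frac{2s}3-s^2\qquad(s>0).
\end{equation}
The profile of $f$ has $\kappa=\ip{f-s\one}{f-s\one}$. Consequently
\begin{equation}\label{eq:scale}
s'\one+\rho(f-s\one)\quad\text{has coordinates}\quad(s',\rho^2\kappa).
\end{equation}
Call a profile \emph{regular} if $\kappa\ne0$ and it is the profile of some $f\in(0,1)^K$.

If the rank is at least two, there is a vector $v$ with
\begin{equation}\label{eq:v}
\ip v\one=0,\qquad\ip vv\ne0 .
\end{equation}
Otherwise the bilinear form would vanish on the orthogonal complement of $\one$, and $M$ would have rank one.

\begin{lemma}\label{lem:geom}
(a) The regular profiles form an open set. If integer triples with sum $m$, divided by $m$, converge to a regular profile, then for large $N$ they are exactly the two internal edge counts and the cut count of a split.

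\noindent(b) If $\cF$ contains the point with coordinates $(s,\kappa)$, it contains $(s,\kappa')$ for every $\kappa'$ between $0$ and $\kappa$. This point is regular if $\kappa'$ is strictly between. In particular, every interior point of $\cF$ with $\kappa\neq0$ is regular.

\noindent(c) All six permutations of an ambiguous triple lie in $\cF$.

\noindent(d) If $\cF$ contains a profile with $3/8<s\le1/2$ and $c\le b$, then $\cA\ne\varnothing$. If also $c<b$, then $\cA$ has non-empty interior.
\end{lemma}

\begin{proof}
(a) Openness follows from \eqref{eq:scale}. Let $f\in(0,1)^K$ realize the limit. Let $(s_N,\kappa_N)$ be the coordinates of the normalized triple, and let $(\tilde s_N,\tilde\kappa_N)$ be those of $f$ under $\ip\cdot\cdot_N$. The vector $s_N\one+(\kappa_N/\tilde\kappa_N)^{1/2}(f-\tilde s_N\one)$ tends to $f$ and has exactly the required profile under $\ip\cdot\cdot_N$. Round it and apply Lemma~\ref{lem:exact}.

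(b) Use \eqref{eq:scale} with $s'=s$ and $0\le\rho\le1$. If $\kappa\ne0$ then $0<s<1$, so the new vector lies in $(0,1)^K$ when $\rho<1$.

(c) We first show that if $(a,b,c)\in\cF$, then $\cF$ contains every triple $(a,b',c')$ whose coordinate $\kappa'$ lies between $0$ and $\kappa$. Let $f$ realize $(a,b,c)$ and put $h=\one-f$. For $0\le\rho\le1$, the value of $\ip{\rho h+t\one}{\rho h+t\one}$ is strictly increasing in $t\ge0$. It is at most $a$ at $t=0$ and at least $a$ at $t=1-\rho$. It therefore equals $a$ at a unique $t(\rho)\in[0,1-\rho]$, which is continuous in $\rho$. This gives a path in $\cF$ with first coordinate $a$, from a profile with $\kappa=0$ to $(a,b,c)$. At fixed $a$, the coordinate $\kappa=a(1-a-c)-c^2/4$ determines $c$, so the intermediate value theorem proves the assertion.

Now let $(x,y,z)$ be ambiguous. We have $yz-x^2/4\le xz-y^2/4\le xy-z^2/4$. If the middle term is non-negative, the assertion takes $(x,y,z)$ to $(x,z,y)$. If it is negative, the assertion takes $(z,y,x)$ to $(z,x,y)$. Symmetry in the first two coordinates supplies the other permutations.

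(d) Put $y=2s/3$ and $x=1-2y\ge y$. The profile $(x,y,y)$ has coordinates $(s,\kappa_1)$ with $\kappa_1=2s/3-s^2>0$. By \eqref{eq:third} and (b), it is realized by some $f_1$, which can be taken in $(0,1)^K$ if $c<b$. The profile $(y,y,x)$ has coordinates $(1/2,\kappa_2)$ with $\kappa_2=2s/3-1/4$, and $\kappa_2>0$ because $s>3/8$. Expanding gives
\[
3\{\kappa_1-4(1-s)^2\kappa_2\}=(1-2s)(4s^2-6s+3)\ge0 .
\]
Thus $\rho=(\kappa_2/\kappa_1)^{1/2}\le1/\{2(1-s)\}$. The entries of $f_1-s\one$ are at most $1-s$ in absolute value, so $f_2=\one/2+\rho(f_1-s\one)$ lies in $[0,1]^K$. It realizes $(y,y,x)$, and hence $(x,y,y)\in\cA$. If $c<b$, then $f_2\in(0,1)^K$ as well. Both profiles are then regular, and by (a) all nearby sorted triples are ambiguous.
\end{proof}

\subsection{Distances from the one-block partition}
For a permutation-invariant $\phi$, the number $\phi(\{E^\star\},R)$ depends only on the block sizes of $R$. Since $\varphi(A)=\{E,E^\star\setminus E\}$, the triangle inequality gives, for every partition $B$,
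\begin{equation}\label{eq:forget}
\bigl|d_G(A,B;\phi)-\phi(\{E^\star\},\varphi(B))\bigr|\le\tau(\phi).
\end{equation}
With one marker and a split of a connected graph, the two sums defining $\phi_{\rm VD}$ are $1+m\max(a,b,c)$ and $m$. Hence, as in \citet{bsm},
\begin{equation}\label{eq:vd}
d_G(A,B;\phi_{\rm VD})=1-\max(a,b,c)+O(1/m).
\end{equation}

A \emph{fibre} is the set of profiles in $\cF$ with a given $s\le1/2$. By Lemma~\ref{lem:geom}(b) it is a segment. We parametrize it by $c$, so that $a\ge b$ and $da/dc=db/dc=-1/2$.

\begin{lemma}\label{lem:pot}
Let $\psi$ be Lipschitz, non-negative on sorted triples with sum one, and zero at $(1,0,0)$. Suppose that along every fibre, $\psi$ evaluated at the sorted profile has derivative at least $1/2$ almost everywhere. Then, with one marker, $d_G(\cdot,\cdot;\phi_\psi)$ is uniformly split aware.
\end{lemma}

\begin{proof}
If a split $B$ has sorted profile $(x,y,z)$, then \eqref{eq:vd} gives
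\[
d_G(A,B;\phi_\psi)=\psi(x,y,z)+(1-x)/4+O(1/m).
\]
The main term has derivative at least $1/4$ along each fibre. Take $B,B'$ as in Definition~\ref{def:aware}. Every subsequence has a further subsequence along which both profiles converge, and by \eqref{eq:unif} the two limits lie on one fibre. The lower limit of the difference of distances is therefore at least $\frac14\liminf\{c(B')-c(B)\}>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}
\begin{proof}
Let $\mathbf u_1=(2,-1,-1)$, $\mathbf u_2=(-1,2,-1)$ and $\mathbf u_3=(-1,-1,2)$. These vectors sum to zero. When coordinate $j$ is read as the cut, moving in direction $\mathbf u_j$ preserves the volume and enlarges the cut.

\medskip\noindent\textit{Part (i).}
We allow $w=o(m)$ markers, which also proves Theorem~\ref{thm:marker}(i). Take a non-empty open subset of $\cA$ and remove the three curves on which some permutation of the triple has $\kappa=0$. By Lemma~\ref{lem:geom}(b,c), every permutation of every point of the remaining open set $O$ is regular. Choose $\xi_1\in O$ and $\varepsilon>0$ so that
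\[
\xi_2=\xi_1+\varepsilon\mathbf u_1\in O,\qquad\xi_3=\xi_2+\varepsilon\mathbf u_2\in O .
\]
Then $\xi_1=\xi_3+\varepsilon\mathbf u_3$, and we read indices modulo three.

Choose integer triples $T^{(j)}$ with sum $m+w$ and $T^{(j)}/m\to\xi_j$. By Lemma~\ref{lem:geom}(a), there is a split $B_j$ with $T^{(j)}_j-w$ cut edges whose internal counts are the other two entries of $T^{(j)}$. Likewise there is a split $B'_j$ with $T^{(j+1)}_j-w$ cut edges whose internal counts are the other two entries of $T^{(j+1)}$. Then $s(B'_j)-s(B_j)\to0$ and $c(B'_j)-c(B_j)\to2\varepsilon$.

Both $\varphi(B'_j)$ and $\varphi(B_{j+1})$ have block sizes $T^{(j+1)}$. If each distance in \eqref{eq:cycle} is replaced by its approximation from \eqref{eq:forget}, the sum telescopes to zero. This proves \eqref{eq:cycle}. Uniform split awareness would give each of the three differences a positive lower limit, which is impossible when $\tau(\phi)\to0$.

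\medskip\noindent\textit{Part (ii).}
Among sorted triples, let $\mathcal X=\{(x,y,z):(y,z,x)\in\cF\}$ and $\mathcal Z=\{(x,y,z):(x,y,z)\in\cF\}$. These compact sets contain $(1/2,1/4,1/4)$ and $(1,0,0)$ respectively, and $\mathcal X\cap\mathcal Z=\cA=\varnothing$. We claim that the closed set $\mathcal D=\mathcal X+[0,\infty)\mathbf u_2$ is also disjoint from $\mathcal Z$.

Suppose $\xi\in\mathcal X$ and $\zeta=\xi+t\mathbf u_2\in\mathcal Z$ with $t\ge0$. Put
\[
(x,y,z)=\zeta+t\mathbf u_3=\xi-t\mathbf u_1 .
\]
This triple has the same $x-y$ as $\zeta$ and the same $y-z$ as $\xi$, and $z\ge0$, so it is sorted. The profile $(x,y,z)$ has the volume of $\zeta$, a cut at least as large, and $\kappa=xy-z^2/4\ge0$. By Lemma~\ref{lem:geom}(b) it lies in $\cF$.

If $x^2\ge4yz$, then the profile $(y,z,x)$ has $\kappa\le0$. It has the volume of $(\xi_2,\xi_3,\xi_1)\in\cF$, where subscripts now denote coordinates, and a cut that is no larger. So it too lies in $\cF$, and $(x,y,z)\in\cA$. If instead $x^2<4yz$, then $x<y+z$ and hence $y+z>1/2$. The profile $(x,y,z)$ then has $1/2\ge s\ge\frac34(y+z)>3/8$, and Lemma~\ref{lem:geom}(d) gives $\cA\ne\varnothing$. Both cases are contradictions, which proves the claim.

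Define
\[
\chi(\xi)=\min\Bigl\{1,\frac{\operatorname{dist}(\xi,\mathcal D)}{\operatorname{dist}(\mathcal Z,\mathcal D)}\Bigr\},\qquad
\psi=\chi\cdot(1-x)+(1-\chi)(2-z).
\]
The function $\chi$ is Lipschitz, equals $0$ on $\mathcal X$ and equals $1$ on $\mathcal Z$. It is non-increasing in direction $\mathbf u_2$, since $\mathcal D+t\mathbf u_2\subseteq\mathcal D$ for $t\ge0$. Also $\psi\ge0$ and $\psi(1,0,0)=0$.

Consider a fibre. Where $c<b$, the sorted profile lies in $\mathcal Z$ and $\psi=1-a$. Where $c>a$, it lies in $\mathcal X$ and $\psi=2-b$. In both regions the derivative is $1/2$. Where $b<c<a$, the sorted profile $(a,c,b)$ moves in direction $\mathbf u_2$, and almost everywhere
\[
\frac{d\psi}{dc}=\frac12-(1+a-b)\frac{d\chi}{dc}\ge\frac12 .
\]
Lemma~\ref{lem:pot} now applies.

\medskip\noindent\textit{Part (iii).}
A vector with coordinates $(s,\kappa)$ under $M$ has coordinates $(s,\theta\kappa)$ under $M_\theta$. It suffices to show that if $(x,y,z)$ is ambiguous for $\theta$, then $\cA$ has non-empty interior for every $\theta'>\theta$. Since $M_\theta$ has positive entries, $(0,0,1)$ is not a profile. Hence $y>0$ and $xy-z^2/4>0$. By Lemma~\ref{lem:geom}(b), $(x,y,z)$ is regular for $\theta'$, and so is $(y,z,x)$ unless $x^2=4yz$.

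In the exceptional case, move $(x,y,z)$ slightly towards $(1/3,1/3,1/3)$. It stays sorted and regular. By concavity of $2\sqrt{yz}-x$, the profile $(y,z,x)$ acquires a small positive $\kappa$, while its volume stays bounded away from $0$ and $1$. It is then regular, by \eqref{eq:scale} applied to any vector with positive $\kappa$. In either case both profiles are regular, so all nearby sorted triples are ambiguous for $\theta'$.
\end{proof}

\section{Proofs of Theorem \ref{thm:assort} and Corollary \ref{cor:equal}}
\begin{proof}[Proof of Theorem \ref{thm:assort}]
If $\Phi<1/3$, then \eqref{eq:third} and Lemma~\ref{lem:geom}(d) show that $\cA$ has non-empty interior.

Suppose $\Phi\ge1/3$. The function $\psi_*$ is Lipschitz and vanishes at $(1,0,0)$. It is non-negative on sorted triples with sum one, because $z\le\min(1-x,1/2)$. Assortativity gives $\kappa\ge0$, and hence $c\le1/2$, throughout $\cF$. Along a fibre we therefore have
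\[
\psi_*=3\min(1-a,1/2)-\min(b,c).
\]
Where $c>b$, the first term is non-decreasing and $-b$ has derivative $1/2$. Where $c<b$, the conductance is below $1/3$, so the hypothesis forces $s\le3/8$. Then $1-a=s+c/2<4s/3\le1/2$, and the derivative is $3/2-1=1/2$. Lemma~\ref{lem:pot} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equal}]
The model is assortative. Put $\vartheta=(p-q)/\{p+(K-1)q\}$. Then $s$ is the average of the entries of $f$, and $\kappa=\vartheta K^{-1}\sum_i(f_i-s)^2$.

(i) For $K=2$, the largest $\kappa$ at volume $s\le1/2$ is $\vartheta s^2$. By \eqref{eq:third}, $\Phi<1/3$ exactly when $\vartheta>2/(3s)-1$ for some $s\in(3/8,1/2]$. This means $\vartheta>1/3$, or $p>2q$.

For $K=3$, put $t=3s-1\in(1/8,1/2]$. By convexity the largest $\kappa$ occurs at $f=(1,t,0)$, where it equals $2\vartheta(1-t+t^2)/9$. Condition \eqref{eq:third} becomes $\vartheta>(1-t^2)/\{2(1-t+t^2)\}$. The right side is at least $1/2$, with equality at $t=1/2$. Thus $\Phi<1/3$ exactly when $\vartheta>1/2$, or $p>4q$.

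(ii) The profiles $(1/3+\delta,1/3,1/3-\delta)$ and $(1/3,1/3-\delta,1/3+\delta)$ both have volume $s=(1-\delta)/2$. The two upper bounds on $\delta$ say precisely that
\[
1/3<(1+\vartheta)s^2,\qquad s^2<1/3-\delta .
\]
The vector $(s+t,s-t)$ has $b=s^2+\vartheta t^2$, so each profile is realized with some $0<t<s$. Round the two vectors so that both describe sets of $\lfloor sN\rfloor$ vertices. Since $n_1=n_2$, we have $\ip\cdot\cdot_N=\ip\cdot\cdot$.

Put $T_2=\lfloor m/3\rfloor$, $T_3=\lfloor m(1/3-\delta)\rfloor$ and $T_1=m+1-T_2-T_3$. Lemma~\ref{lem:exact} gives splits $B$ and $B'$ with the prescribed vertex counts and with internal edge counts $(T_1,T_2)$ and $(T_2,T_3)$. Both marked edge partitions have block sizes $T_1,T_2,T_3$, and \eqref{eq:forget} gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}
\begin{proof}
Take $v$ as in \eqref{eq:v} and let $\sigma=\ip vv$. By recentring and rescaling, choose $v_N\to v$ with $\ip{v_N}\one_N=0$ and $\ip{v_N}{v_N}_N=\sigma$. At $t=0$, the equation
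\begin{equation}\label{eq:root}
2s^2+(1-s)^2/2+6\sigma t^2=1
\end{equation}
has the simple root $s=(1+\sqrt6)/5\in(0,1)$. Fix a small $t>0$ and a nearby root $s$, and put $\bar s=(1-s)/2$. Consider the two triples of vectors
\[
(s\one,\ \bar s\one+tv_N,\ \bar s\one-tv_N),\qquad(s\one+2tv_N,\ \bar s\one-tv_N,\ \bar s\one-tv_N).
\]
Each sums to $\one$, has entries bounded away from zero, and has volumes $(s,\bar s,\bar s)$. With $r=\bar s^2+\sigma t^2$, their internal edge fractions are $(s^2,r,r)$ and $(s^2+4\sigma t^2,r,r)$. By \eqref{eq:root}, their cut fractions are $s^2+4\sigma t^2$ and $s^2$, which differ.

Put $T=\lfloor ms^2\rfloor$, $R=\lfloor mr\rfloor$ and $T'=m+1-T-2R$. Lemma~\ref{lem:exact} gives contiguous partitions $B,B'$ with internal counts $(T,R,R)$ and $(T',R,R)$. By \eqref{eq:unif}, the block volumes of both converge to $(s,\bar s,\bar s)$. Both marked edge partitions have block sizes $T,T',R,R$, so \eqref{eq:forget} bounds the difference of their distances from $A$ by $2\tau(\phi)$.
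\end{proof}

\section{Proofs of Theorem \ref{thm:marker} and Proposition \ref{prop:existing}}
\begin{proof}[Proof of Theorem \ref{thm:marker}]
Part (i) was proved with Theorem~\ref{thm:general}(i). Let $B$ split a block of $P$ that contains $\mu$ edges, and put $\eta=|E_0(P)|+w$. The affected classes have sizes $\eta,\mu$ in $\varphi(P)$ and $\eta+e_{12},e_{11},e_{22}$ in $\varphi(B)$. Their intersections have sizes $\eta,e_{12},e_{11},e_{22}$. Hence
\[
(m+w)\,d_G(P,B;\phi_{\rm VI})=\ell(\mu)+\ell(\eta+e_{12})-\ell(\eta)-2\ell(e_{12})-\ell(e_{11})-\ell(e_{22}).
\]
For $w=1$ this is the local score of \citet{bsm}. The right side is homogeneous of degree one, because $\mu=e_{11}+e_{22}+e_{12}$. If $(\eta,e_{11},e_{22},e_{12})/m\to(\bar\eta,a,b,c)$, the distance therefore tends to $J/(1+\omega)$, where
\[
J=\ell(a+b+c)+\ell(\bar\eta+c)-\ell(\bar\eta)-2\ell(c)-\ell(a)-\ell(b).
\]
With $\bar\eta$, $a+b+c$ and $a-b$ fixed,
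\begin{equation}\label{eq:deriv}
\frac{dJ}{dc}=\log\frac{(\bar\eta+c)\sqrt{ab}}{c^2}.
\end{equation}

\noindent\textit{Part (ii).}
Take $P=A$, so that $\bar\eta=\omega$. At $(1/4,1/4,1/2)$ the derivative \eqref{eq:deriv} is $\log(\omega+1/2)<0$. With $v$ as in \eqref{eq:v}, the vectors $\one/2+tv$ for two small positive values of $t$ give distinct regular profiles of volume $1/2$ near this point. By Lemma~\ref{lem:geom}(a), both are limits of profiles of splits. The one with the larger cut has the strictly smaller limiting distance.

\medskip\noindent\textit{Part (iii).}
Given any subsequence, pass to a further one along which all normalized counts converge. We obtain $\bar\eta\ge\omega\ge1/2$ and triples $(a_0,b_0,c_0)$ and $(a_1,b_1,c_1)$ with equal sums, equal values of $a-b$, and $c_0<c_1$. By \eqref{eq:unif} and the Cauchy--Schwarz inequality for the positive semidefinite form $\ip\cdot\cdot$, we have $c_1\le2\sqrt{a_1b_1}$.

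In the interior of the segment joining the two triples, it follows that $0<c<2\sqrt{ab}\le1-c$. Thus $c<1/2\le\bar\eta$, and \eqref{eq:deriv} exceeds $\log\{(\bar\eta+c)/(2c)\}>0$. Every subsequential limit of the difference of distances is therefore positive, and so is its lower limit. Taking $P=A$ gives uniform split awareness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:existing}]
The normalized Mirkin distance from $A$ to a split $B$ is $c(B)$. The statement for variation of information is Theorem~\ref{thm:marker}(ii) with $w=1$. For the van Dongen distance, use the two profiles near $(1/4,1/4,1/2)$ from the proof of that part. There the limit in \eqref{eq:vd} is $1-c$, which strictly decreases as the cut grows.
\end{proof}

\end{document}
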